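\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assum}{Assumption}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{coro}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\rl}{\underline{\rho}}
\newcommand{\ru}{\bar{\rho}}

\begin{document}

\title{Exact Minimax Time Error of Sweep Coverage with Speed-limited Partition Bars and a Known Density Ceiling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how much sweep time a multi-agent system must lose because it does not know the workload in advance. A corridor is divided among $n$ agents by partition bars that have limited lateral speed and see a distance $\epsilon$ ahead. The sweep time is the largest assigned workload divided by the sweeping rate $\sigma$. If the density is only known to lie in $[0,\ru]$, the minimax time error of deterministic algorithms, over corridors of all lengths, is proved to be exactly
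$$
\frac{(n-1)\ru}{2n^2\sigma s}\,(W-s\epsilon)_+^2 .
$$
Here $W$ bounds the width, and $s>0$ is the maximal slope of a bar trajectory minus that of the walls. An explicit algorithm that passes messages between adjacent agents approaches this value as its sampling step tends to zero. It is exactly optimal for every integrable density when $s\epsilon>W$. For a positive lower density bound and short preview, the minimax error is found within a constant factor, together with the largest clearance that the bars can keep. For bars with bounded lateral acceleration and no preview in a rectangle, it is found within a factor $3/2$.
\end{abstract}

\section{Introduction}
A team of robots that cleans or inspects a region has finished only when its busiest member has finished. The division of the region is therefore a central issue in cooperative coverage \cite{choset,cortes}. An even division is easy to compute from a map of the workload. In an uncertain environment, however, the boundaries must be drawn while most of that map is still missing.

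Several methods address this difficulty in sweep coverage. In \cite{zhai13}, the region is processed stripe by stripe, and the next stripe is balanced while the current one is swept. Discrete-time updates and general communication graphs are treated in \cite{zhai14}, and a further distributed scheme for unknown workloads is given in \cite{cao}. Our starting point is the formulation of Zhai \cite{zhai17}, which has no stripes. Virtual bars travel along the region, their traces separate the subregions, and each bar is steered by the difference of two accumulated workloads. Other work balances a fixed region \cite{zhai23,zhai25}, learns a partition from independent random events \cite{leny}, or repartitions a region using a fitted workload model \cite{chen}.

The sweep coverage papers \cite{zhai13,zhai14,zhai17} measure performance by the error between the actual and the optimal sweep time, and each bounds this error from above for one control law. For short bars and many agents, the bound of \cite{zhai17} in a rectangle is roughly proportional to the area of the whole region. Such estimates leave open how much of the error is caused by the control law and how much is unavoidable. To our knowledge, no lower bound valid for all algorithms has been given.

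We answer this question for bars with limited lateral speed. Some such limit is needed, since bars of unlimited speed could follow the equal-workload points of every cross-section. All results concern deterministic algorithms and, as in \cite{zhai17}, count working time but not travel or waiting time. The contributions are the following.
\begin{enumerate}
\item When only an upper bound on the density is known, we find the exact minimax time error over unknown irregular corridors of arbitrary length (Theorem \ref{main}). The formula holds for every team size, every preview distance and every speed limit that lets the bars outrun the walls. The lower bound covers centralized algorithms, while the matching algorithm uses messages between adjacent agents.
\item We obtain a sharp threshold (Corollary \ref{zero}). If $s\epsilon>W$, so that a bar can cross the corridor within its preview distance, every integrable workload can be divided exactly evenly online. If $s\epsilon<W$, this is impossible even for bounded densities.
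\item When a positive lower density bound is also known, we find the largest clearance between bars that is compatible with bounded error. For short preview, the algorithm that keeps this clearance is optimal within an absolute constant (Theorem \ref{contrast}).
\item For bars with bounded lateral acceleration and no preview in a rectangle, we find the minimax error within a factor $3/2$ (Theorem \ref{accel}).
\end{enumerate}

The planning step adapts the earliest-deadline rule of Glover \cite{glover} and Horn \cite{horn}. Its analysis uses inequalities of Hall type \cite{hall} as a robustly invariant set in the sense of \cite{bertsekas}. The new difficulty is that the optimal budgets are in general too small to cover all contingencies with a single feasible plan. We show that the inequalities for the proper groups of consecutive agents can nevertheless be preserved forever.

Section \ref{sec:prob} states the problem and the algorithm, and Section \ref{sec:result} contains the results and proofs. Section \ref{sec:num} evaluates the bounds on an example, and Section \ref{sec:con} lists the remaining questions.

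\section{Problem Formulation}\label{sec:prob}
Let $n\geq2$ agents sweep the region
$$
\Omega=\{(x,y):0\leq y\leq l,\ g_a(y)\leq x\leq g_b(y)\},
$$
which carries a measurable workload density $\rho$. We call $(\Omega,\rho)$ an instance and write $\omega=g_b-g_a$ and $t_+=\max\{t,0\}$. Neither the walls nor the density are given in advance.

\begin{assum}\label{ass}
For known constants $W>0$, $\gamma\geq0$ and $0\leq\rl<\ru$, the walls $g_a,g_b$ are $\gamma$-Lipschitz, $0<\omega\leq W$, and $\rl\leq\rho\leq\ru$ on $\Omega$.
\end{assum}

The lower end of partition bar $i$ obeys
\begin{equation}\label{sys}
\dot x_i=u_i,\qquad \dot y_i=v,\qquad |u_i|\leq U,\qquad i=1,\dots,n-1,
\end{equation}
and we assume throughout that
$$
s:=U/v-\gamma>0 .
$$
As functions of the height $y=vt$, the traces $x_i(y)$ are $U/v$-Lipschitz on $[0,l]$. They must satisfy $g_a=x_0\leq x_1\leq\dots\leq x_n=g_b$. Agent $i$ sweeps the lane between $x_{i-1}$ and $x_i$, whose workload is denoted by $m_i$. The bars have length $\epsilon\geq0$, so at height $y$ the team has seen the instance up to height $y+\epsilon$.

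\begin{defn}
An algorithm assigns such traces, including their initial positions, to every instance of a given length. Whenever two instances agree at all heights up to $y+\epsilon$, their traces must agree on $[0,y]$.
\end{defn}

In \cite{zhai17}, the bars stop at time $(l-\epsilon)/v$. We continue their traces to height $l$. This takes no extra time, because the whole instance is then known and the remaining traces can be announced at once.

Let $M=\sum_i m_i$ and let $\sigma$ be the common sweeping rate. The sweep time, the optimal time and the time error are
$$
T=\frac{\max_i m_i}{\sigma},\qquad T^*=\frac{M}{n\sigma},\qquad \Delta T=T-T^* .
$$
Thus $T$ is the elapsed time under the standing assumption of \cite{zhai17} that no agent waits for the partition. With full knowledge, $T^*$ is attained by traces $g_a+\theta_i\omega$ with suitable constants $\theta_i$.

\begin{defn}
Let $\Delta_l^*$ be the infimum, over all algorithms, of the supremum of $\Delta T$ over the instances of length $l$ that satisfy Assumption \ref{ass}. The minimax time error is $\Delta^*=\sup_{l>0}\Delta_l^*$.
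\end{defn}

This definition allows an algorithm to know $l$. The algorithms below do not use it.

We straighten the region by $x=g_a(y)+\xi\,\omega(y)/W$. If $\xi(y)\in[0,W]$ is $s$-Lipschitz, then almost everywhere
$$
|x'|=\left|\left(1-\frac{\xi}{W}\right)g_a'+\frac{\xi}{W}g_b'+\frac{\omega}{W}\xi'\right|\leq\gamma+s=\frac Uv .
$$
Hence it suffices to construct ordered $s$-Lipschitz curves $\xi_i$ with values in $[0,W]$. On the strip $S=(0,W]\times\mathbb R$ the density becomes $\hat\rho=\rho\,\omega/W\leq\ru$, and we put $\hat\rho=0$ for $y\notin[0,l]$.

A bar at $(q,\hat y)$ with slope limit $s$ can reach the cone $C(q,\hat y)=\{(\xi,y):|\xi-q|<s(y-\hat y)\}$. For $q\in[0,W]$, the part of $S$ that is outside this cone and above height $\hat y+e$ has area at most
\begin{equation}\label{blind}
B(e)=\begin{cases}(W-se)_+^2/(2s), & e\geq0,\\ W^2/(2s)+W|e|, & e<0.\end{cases}
\end{equation}
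Indeed, for $e\geq0$ the area is $[(q-se)_+^2+(W-q-se)_+^2]/(2s)$, which is convex in $q$ and so is largest at a wall. For $e<0$, a full band of height $|e|$ is added.

The basic operation of our algorithm is a \emph{planning pass}. Its data are a height $\bar y$, positions $0=p_0\leq p_1\leq\dots\leq p_n=W$, a measure $\mu$ on $S$, and budgets $b_1,\dots,b_n$. For $\tau=y-\bar y\geq0$, put $f_0=0$, $f_n=W$ and, successively for $k=1,\dots,n-1$,
\begin{equation}\label{plan}
f_k(\tau)=\max\big\{f_{k-1}(\tau),\ \min\{W,\ p_k+s\tau,\ d_k-s\tau\}\big\}.
\end{equation}
The planned lanes are
$$
A_k=\{(\xi,y):\tau\geq0,\ f_{k-1}(\tau)<\xi\leq f_k(\tau)\},\qquad k=1,\dots,n.
$$
For $k<n$, the parameter $d_k$ is the least number $d_k\geq p_k$ such that $\mu(A_k)=b_k$. In words, agent $k$ spends its budget on those points within its reach that are hardest to reach from the right.

Fix a sampling step $h>0$ and set
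\begin{equation}\label{const}
c=\Big(1-\frac1n\Big)\ru,\qquad E=\frac cn B(\epsilon-h),\qquad y_\nu=\nu h-\epsilon,\quad \nu=0,1,2,\dots
\end{equation}
At height $y_\nu$ the density is known up to height $\nu h$. Let $M_\nu$ be the workload below $\nu h$. Let $\mu_\nu$ be the measure with density $\hat\rho$ below $\nu h$ and constant density $c$ above it. The budget of agent $i$ is
\begin{equation}\label{budget}
b_i=\frac{M_\nu}{n}+E-\mu_\nu(\text{lane $i$ below height }y_\nu).
\end{equation}
The last term is the workload memory of \cite{zhai17}. Table \ref{alg} gives the resulting budgeted sweep partition algorithm (BSPA). Rounds with $y_\nu<0$ use only data available at the start, and they determine the initial positions.

\begin{table}[ht]
\caption{\label{alg}Budgeted Sweep Partition Algorithm.}
\begin{center}
\begin{tabular}{l}\hline
1: Compute $c$ and $E$ by (\ref{const}), and put $\xi_i(y)=iW/n$ for $y\leq y_0$\\
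2: \textbf{for} $\nu=0,1,2,\dots$\\
3: \qquad Add up $M_\nu$ along the chain, from agent $n$ to agent $1$\\
4: \qquad \textbf{for} $i=1,\dots,n-1$\\
5: \qquad\qquad Compute $b_i$ by (\ref{budget})\\
6: \qquad\qquad Compute $f_i$ by (\ref{plan}) with $\bar y=y_\nu$, $p_i=\xi_i(y_\nu)$ and $\mu=\mu_\nu$\\
7: \qquad\qquad Send $M_\nu$ and $f_i$ to agent $i+1$\\
8: \qquad \textbf{end for}\\
9: \qquad Move each bar along $\xi_i(y)=f_i(y-y_\nu)$ for $y_\nu\leq y\leq y_{\nu+1}$\\
10: \textbf{end for}\\ \hline
\end{tabular}
\end{center}
\end{table}

A round takes $2(n-1)$ messages between adjacent agents, each containing $O(n)$ numbers. Agent $i$ solves one monotone scalar equation. For this it needs the previewed density only within distance $s\epsilon$ of its current lane, measured in the coordinate $\xi$.

\section{Main Results}\label{sec:result}
For $0\leq i<j\leq n$, the \emph{block} $(i,j]$ consists of agents $i+1,\dots,j$. It is \emph{proper} if $(i,j)\neq(0,n)$. In particular, every single agent is a proper block. Given the data of a planning pass, write $b(i,j]=b_{i+1}+\dots+b_j$ and
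$$
\alpha=\xi-s\tau,\qquad\beta=\xi+s\tau,\qquad
K_{ij}=\{(\xi,y)\in S:\tau\geq0,\ \alpha>p_i,\ \beta\leq p_j\}.
$$
The condition on $\alpha$ is omitted if $i=0$, and the condition on $\beta$ is omitted if $j=n$. Thus $K_{ij}$ is the set that the block receives even if its outer bars move inward with slope $s$. We begin with three lemmas.

\begin{lemma}\label{key}
Let $\mu$ have a nonnegative, locally integrable density that equals a positive constant above some height. Suppose that
\begin{align}
\mu(K_{ij})&\leq b(i,j] &&\text{for every proper block},\label{hall}\\
\mu\big(\{y\geq\bar y\}\setminus C(q,\bar y+h)\big)&\leq b(0,n] &&\text{for every } q\in[0,W].\label{total}
\end{align}
Then the planning pass is well defined, the curves $f_k$ are ordered and $s$-Lipschitz, and $f_k(0)=p_k$. Let $A_k^h=A_k\cap\{\tau<h\}$, and define $K'_{ij}$ like $K_{ij}$ from the height $\bar y+h$ and the positions $f_k(h)$. Then every proper block satisfies
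\begin{equation}\label{next}
\mu(K'_{ij})+\sum_{k=i+1}^{j}\mu(A_k^h)\leq b(i,j].
\end{equation}
\end{lemma}

\begin{proof}
All sets in this proof are subsets of $S\cap\{\tau\geq0\}$. Suppose that $d_1,\dots,d_k$ have been chosen. By (\ref{plan}),
$$
L_k:=A_1\cup\dots\cup A_k=\bigcup_{j=1}^k\{\alpha\leq p_j,\ \beta\leq d_j\},\qquad L_0=\emptyset .
$$
For a real number $t$, let $i=i(k,t)$ be the largest index in $\{1,\dots,k\}$ with $d_i>t$, and let $i=0$ if there is none. Then
\begin{equation}\label{star}
A_{i+1},\dots,A_k\subset\{\beta\leq t\}\setminus L_i,
\qquad\text{and}\qquad
\{\beta\leq t\}\setminus L_i\subset\{\alpha>p_i\}\ \text{ if } i\geq1 .
\end{equation}
The first inclusion holds because $d_{i+1},\dots,d_k\leq t$. The second holds because a point with $\alpha\leq p_i$ and $\beta\leq t<d_i$ belongs to $L_i$.

\emph{Step 1: existence of the plan.} Let $k\leq n-1$ and assume $\mu(A_j)=b_j$ for $j<k$. Try the value $d_k=p_k$ and take $i=i(k,p_k)<k$. By (\ref{star}), the disjoint sets $A_{i+1},\dots,A_k$ lie in $K_{ik}$. Hence (\ref{hall}) gives $\mu(A_k)\leq b_k$ for this trial value.

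As a function of $d_k$, the number $\mu(A_k)$ is finite, continuous and nondecreasing. It tends to infinity, since $L_{k-1}$ is bounded and $\{\alpha\leq p_k\}$ contains the whole strip for $\tau\geq W/s$. The required $d_k$ therefore exists. The order, the Lipschitz bound and $f_k(0)=p_k$ follow from (\ref{plan}) by induction.

\emph{Step 2: blocks without agent $n$.} Let $G_{ij}$ be the disjoint union of $K'_{ij}$ and $A^h_{i+1},\dots,A^h_j$. The left side of (\ref{next}) is $\mu(G_{ij})$. Since $f_i$ and $f_j$ are $s$-Lipschitz,
$$
G_{ij}\subset A_{i+1}\cup\dots\cup A_j .
$$
If $j<n$, the right side has measure $b(i,j]$, and (\ref{next}) follows.

\emph{Step 3: blocks $(k,n]$ with $k\geq1$.} Put $G=G_{kn}$, $q=f_k(h)$ and $i=i(k,q+sh)$. The sets $G,A_{i+1},\dots,A_k$ are disjoint, and their union has measure $\mu(G)+b_{i+1}+\dots+b_k$. It suffices to show that this measure is at most $b(i,n]$.

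Suppose first that $i\geq1$. Then
$$
d_i-sh>q\geq f_i(h)\geq\min\{W,\ p_i+sh,\ d_i-sh\},
$$
and so $d_i-sh>q\geq\min\{W,p_i+sh\}$. It follows that
$$
f_k(\tau)\geq\min\{W,p_i+s\tau\}\quad(\tau\leq h),\qquad
q+s(\tau-h)\geq\min\{W,p_i+s\tau\}\quad(\tau\geq h).
$$
Every point of $G$ thus satisfies $\xi>\min\{W,p_i+s\tau\}$. As $\xi\leq W$, this means $\alpha>p_i$. By (\ref{star}), the whole union lies in $K_{in}$. The block $(i,n]$ is proper, so (\ref{hall}) applies.

Suppose next that $i=0$. By (\ref{star}), the points of $A_1,\dots,A_k$ satisfy $\xi\leq q-s(\tau-h)$. The points of $G$ with $\tau\geq h$ satisfy $\xi>q+s(\tau-h)$, and the cone $C(q,\bar y+h)$ has no point with $\tau\leq h$. The union therefore avoids this cone, and (\ref{total}) applies.
\end{proof}

The next lemma is the form of this argument that we use without preview. Its parameters are arbitrary, and $B$ is computed from them by (\ref{blind}).

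\begin{lemma}\label{nopreview}
Let $W,s,c,h>0$ and $Z\geq0$. There is a rule that generates $s$-Lipschitz curves $0=\zeta_0\leq\dots\leq\zeta_n=W$ with $\zeta_i(0)=iW/n$ from the past values of observed signals $z_1,\dots,z_n$, with the following property. If the signals are absolutely continuous and
$$
z_i(0)=Z/n,\qquad \sum_i z_i=Z,\qquad z_i'\leq c(\zeta_i-\zeta_{i-1})\quad\text{a.e.},
$$
then $z_i(y)\leq E':=\big(Z+cB(-h)\big)/n$ for all $i$ and all $y\geq0$.
\end{lemma}

\begin{proof}
At each height $\nu h$, run a planning pass with $\mu$ equal to $c$ times area and $b_i=E'-z_i(\nu h)$. Follow the plan up to height $(\nu+1)h$. The budgets add up to $cB(-h)$, so (\ref{total}) always holds.

For $\nu=0$, a proper block with $\theta=(j-i)/n$ has $\mu(K_{ij})\leq c\theta^2W^2/(2s)\leq\theta cB(-h)$. This is (\ref{hall}). During a round, $z_i$ exceeds its starting value by at most $\mu(A_i^h)$. Hence (\ref{next}) gives (\ref{hall}) for the following round. Applied to a single agent, it also gives $z_i\leq E'$ throughout the round.
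\end{proof}

For the lower bound, a thin band of workload lures the first bar to the far wall. A large workload is then placed where only the first agent can take it.

\begin{lemma}\label{lure}
Let $g_a(y)=-\gamma y$ and $g_b(y)=W-\gamma y$. Fix $\eta\in(0,W)$, $H>\epsilon$, a continuous function $\varphi:[0,H]\to[0,W]$ and $D\geq0$. Suppose that for every $l$ there is an algorithm that, for all densities $0\leq\rho\leq\ru$, achieves $\sigma\Delta T\leq D$ and satisfies
\begin{equation}\label{slow}
\xi_1(y_*)>W-\eta,\quad W\leq y_*\leq l-H
\quad\Longrightarrow\quad
\xi_1(y_*+t)\geq\varphi(t)\ \text{ for } 0\leq t\leq H .
\end{equation}
Then
$$
nD\geq\Big(1-\frac1n\Big)\ru\int_\epsilon^H\varphi(t)\,dt-\ru\,\eta\,\epsilon .
$$
\end{lemma}

\begin{proof}
Here $\xi=x+\gamma y$, and this change of coordinates preserves area. Every workload is at most $M/n+D$, so on every instance
\begin{equation}\label{two}
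M/n-(n-1)D\leq m_1\leq M/n+D .
\end{equation}
Choose $l$ with $\ru\eta(l-H-W)>n(n-1)D$. Let $\rho^{(0)}$ equal $\ru$ on $\{\xi>W-\eta,\ W\leq y\leq l-H\}$ and zero elsewhere. For this density, (\ref{two}) gives $m_1>0$. Hence $\xi_1(y_*)>W-\eta$ for some $y_*\in[W,l-H]$.

Let $\rho^{(1)}$ equal $\rho^{(0)}$ up to height $y_*+\epsilon$ and vanish above it. Let $\rho^{(2)}$ be obtained from $\rho^{(1)}$ by adding density $\ru$ on
$$
Q=\{y_*+\epsilon<y\leq y_*+H,\ 0<\xi<\varphi(y-y_*)\}.
$$
The three densities produce the same traces up to height $y_*$. By (\ref{slow}), agent $1$ receives all of $Q$ under $\rho^{(2)}$. The workload between heights $y_*$ and $y_*+\epsilon$ is at most $\ru\eta\epsilon$. Therefore
$$
m_1^{(2)}-m_1^{(1)}\geq\ru|Q|-\ru\eta\epsilon,\qquad M^{(2)}-M^{(1)}=\ru|Q| .
$$
On the other hand, (\ref{two}) gives $m_1^{(2)}-m_1^{(1)}\leq\ru|Q|/n+nD$. Since $|Q|=\int_\epsilon^H\varphi$, the claim follows.
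\end{proof}

We can now determine the minimax time error.

\begin{theorem}\label{main}
Let Assumption \ref{ass} hold with $\rl=0$. For all $n\geq2$, $\epsilon\geq0$ and $s=U/v-\gamma>0$,
\begin{equation}\label{value}
\Delta^*=\frac{(n-1)\ru}{2n^2\sigma s}\,(W-s\epsilon)_+^2 .
\end{equation}
Moreover, on every instance of every length, the BSPA with step $h$ achieves
\begin{equation}\label{upper}
\Delta T\leq\frac{(n-1)\ru}{n^2\sigma}\,B(\epsilon-h).
\end{equation}
\end{theorem}

\begin{proof}
\emph{Upper bound.} Let $J^\nu_{ij}$ be the union of the set $K_{ij}$ of round $\nu$ and the parts of lanes $i+1,\dots,j$ below $y_\nu$. We prove by induction that every proper block satisfies
\begin{equation}\label{inv}
\mu_\nu(J^\nu_{ij})\leq(j-i)\Big(\frac{M_\nu}{n}+E\Big).
\end{equation}
By (\ref{budget}), this is exactly condition (\ref{hall}) for round $\nu$.

The measure $\mu_0$ has density $c$ for $y>0$ and zero for $y<0$. Put $\theta=(j-i)/n$. At least one side of a proper block is a bar, so the width of $J^0_{ij}$ at height $y>0$ is at most $(\theta W-s\epsilon-sy)_+$. Consequently,
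$$
\mu_0(J^0_{ij})\leq\frac{c(\theta W-s\epsilon)_+^2}{2s}\leq c\,\theta B(\epsilon)\leq c\,\theta B(\epsilon-h)=(j-i)E .
$$

Now assume (\ref{inv}). Since $\nu h=y_{\nu+1}+(\epsilon-h)$, the area bound (\ref{blind}) yields
$$
\mu_\nu\big(S\setminus C(q,y_{\nu+1})\big)\leq M_\nu+cB(\epsilon-h)=M_\nu+nE
$$
for all $q\in[0,W]$. Subtracting $\mu_\nu(\{y<y_\nu\})$ from both sides gives (\ref{total}). By Lemma \ref{key}, the round is well defined and
\begin{equation}\label{moved}
\mu_\nu(J^{\nu+1}_{ij})\leq(j-i)\Big(\frac{M_\nu}{n}+E\Big).
\end{equation}

It remains to account for the newly observed band $\nu h<y\leq(\nu+1)h$, outside which $\mu_\nu$ and $\mu_{\nu+1}$ agree. Let $P$ be the part of $J_{ij}^{\nu+1}$ in this band, and let $R=\iint_P\hat\rho$. We have $R\leq\ru|P|$, so $c|P|\geq(1-1/n)R$. Hence
\begin{equation}\label{reveal}
\mu_{\nu+1}(J^{\nu+1}_{ij})-\mu_\nu(J^{\nu+1}_{ij})=R-c|P|\leq\frac Rn\leq\frac{M_{\nu+1}-M_\nu}{n}.
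\end{equation}
Adding (\ref{moved}) and (\ref{reveal}) completes the induction, because $j-i\geq1$. Once $y_\nu\geq l$, inequality (\ref{inv}) for a single agent gives $m_i\leq M/n+E$. This proves (\ref{upper}). Letting $h\to0$ shows that $\Delta^*$ is at most the right side of (\ref{value}).

\emph{Lower bound.} We may assume $s\epsilon<W$. On the region of Lemma \ref{lure}, every admissible trace satisfies $\xi_1'=x_1'+\gamma\geq-s$. Thus (\ref{slow}) holds for every algorithm with $H=W/s$ and $\varphi(t)=(W-\eta-st)_+$. For each $D>\sigma\Delta^*$, the lemma gives
$$
nD\geq\Big(1-\frac1n\Big)\ru\,\frac{(W-\eta-s\epsilon)_+^2}{2s}-\ru\eta\epsilon .
$$
Letting $\eta\to0$ and $D\to\sigma\Delta^*$ proves (\ref{value}).
\end{proof}

\begin{coro}\label{zero}
If $s\epsilon>W$, the BSPA with $0<h\leq\epsilon-W/s$ and any constant $c>0$ achieves $T=T^*$ for every nonnegative integrable density and all walls satisfying Assumption \ref{ass}. If $s\epsilon<W$, there is a length for which no algorithm achieves $T=T^*$ on all instances with $0\leq\rho\leq\ru$.
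\end{coro}

\begin{proof}
In the first case $E=0$. The value of $c$ and the bound $\ru$ were used only in (\ref{reveal}). Now $J^{\nu+1}_{ij}$ lies below height $y_{\nu+1}+W/s\leq\nu h$, so $P$ is empty and (\ref{reveal}) holds without them. The second claim follows from (\ref{value}).
\end{proof}

\begin{remark}
The BSPA lets bars touch, but (\ref{value}) is unchanged if touching is forbidden. Replace $\xi_i$ by $(1-\lambda)\xi_i+\lambda iW/n$, where $\lambda(y)=\lambda_0e^{-sy/W}$ and $0<\lambda_0<1$. The new curves are strictly ordered, and their slopes are at most $(1-\lambda)s+|\lambda'|W=s$. Each workload changes by at most $2\ru W^2\lambda_0/s$, which can be made arbitrarily small.
\end{remark}

\begin{remark}
The value (\ref{value}) is also the limit of $\Delta^*$ as a positive lower bound $\rl$ tends to zero. It is clearly an upper bound. Conversely, an algorithm for densities in $[\rl,\ru]$ can be run on $\max\{\rho,\rl\}$ to handle any $\rho$ with values in $[0,\ru]$. This adds at most $\rl Wl/(n\sigma)$ to its error, which tends to zero for each fixed $l$.
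\end{remark}

We turn to a fixed positive $\rl$, as assumed in \cite{zhai17}. Collision avoidance is obtained there under a condition on the initial spacing that depends on the partition time. The following clearance holds for every length.

\begin{theorem}\label{contrast}
Let Assumption \ref{ass} hold with $\rl>0$, and put
$$
\delta=1-\frac{\rl}{\ru},\qquad c_1=\frac{(n-1)\ru+\rl}{n},\qquad w=\frac{\rl W}{nc_1},\qquad W_1=W-nw .
$$
\begin{enumerate}
\item For every $h>0$, there is an algorithm that uses no preview, keeps $x_i-x_{i-1}\geq w\,\omega/W$ for all $i$ at all heights, and achieves
\begin{equation}\label{upper2}
\Delta T\leq\frac{c_1}{n\sigma}\Big(\frac{W_1^2}{2s}+W_1h\Big).
\end{equation}
\item On rectangles of width $W$, an algorithm that keeps a fixed clearance larger than $w$ in every lane has a worst-case error that grows at least linearly in $l$.
\item If $U\epsilon/v\leq\delta W/24$, then
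$$
\frac{1}{72}\,\frac{\ru\,\delta^2W^2}{n\sigma s}\leq\Delta^*\leq\frac12\,\frac{\ru\,\delta^2W^2}{n\sigma s}.
$$
The upper bound holds for every $\epsilon\geq0$.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) Let $z_i(y)$ be the workload of lane $i$ below height $y$ minus the mean of these workloads. Apply the rule of Lemma \ref{nopreview} with parameters $W_1,s,c_1,h$ and $Z=0$, and put $\xi_i=\zeta_i+iw$. The lane widths $w_i=\xi_i-\xi_{i-1}$ are at least $w$. For almost every $y\in[0,l]$,
$$
z_i'\leq\frac{\omega}{W}\Big[\Big(1-\frac1n\Big)\ru w_i-\frac{\rl}{n}(W-w_i)\Big]
=\frac{\omega}{W}c_1(w_i-w)\leq c_1(\zeta_i-\zeta_{i-1}),
$$
and $z_i'=0$ for $y>l$. The lemma gives (\ref{upper2}).

(2) Suppose that the first lane always has width at least $w+\eta$, with $\eta>0$. Take $\rho=\ru$ for $\xi<w+\eta$ and $\rho=\rl$ elsewhere. Then $z_1'\geq c_1\eta$, so $\Delta T\geq c_1\eta l/\sigma$.

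(3) We have $c_1-\rl=(1-1/n)\delta\ru$ and $c_1\geq(1-1/n)\ru$. Hence
$$
c_1W_1^2=(c_1-\rl)^2W^2/c_1\leq\ru\,\delta^2W^2,
$$
and the upper bound follows from (\ref{upper2}) as $h\to0$.

For the lower bound, put $k=\lfloor n/2\rfloor$, $\theta=k/n\in[1/3,1/2]$, $r=U\epsilon/v$, $H=\delta W/(8s)$ and $l=\epsilon+H$. Fix an algorithm. We construct two instances, labeled $+$ and $-$, of constant width $W$ with $g_a^\pm(y)=\mp\gamma(y-\epsilon)_+$. Both have density $\rl$ up to height $\epsilon$, which determines $p=\xi_k(0)$. Above that height, instance $+$ has density $\ru$ for $\xi<p$ and $\rl$ for $\xi\geq p$. In instance $-$ these two values are exchanged.

Let $F^\pm=z_1+\dots+z_k$ in the two runs. At height $\epsilon+t$, the speed limit gives $\xi_k^+\geq p-r-st$ and $\xi_k^-\leq p+r+st$. Therefore
\begin{align*}
(F^+)'&\geq(1-\theta)\ru p-\theta\rl(W-p)-\ru(r+st),\\
(F^-)'&\leq(1-\theta)\rl p-\theta\ru(W-p)+\ru(r+st).
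\end{align*}
Since $(1-\theta)p+\theta(W-p)\geq W/3$ and $r\leq\delta W/24$, we obtain
$$
(F^+-F^-)'\geq\ru(\delta W/4-2st).
$$
At a height $y\leq\epsilon$ the two traces differ by at most $2Uy/v$. Thus $|F^+(\epsilon)-F^-(\epsilon)|\leq\ru U\epsilon^2/v\leq\ru r^2/s$. Integration yields
$$
F^+(l)-F^-(l)\geq\frac{\ru\delta^2W^2}{s}\Big(\frac1{64}-\frac1{576}\Big)=\frac{\ru\delta^2W^2}{72s}.
$$
Finally, $F^+(l)\leq k\sigma\Delta T^+$ and $-F^-(l)\leq(n-k)\sigma\Delta T^-$. One of the two errors is therefore at least the stated lower bound.
\end{proof}

Our last result is a step toward the nonholonomic agents proposed as future work in \cite{zhai17}. We add the constraint $|\dot u_i|\leq\kappa v^2$ to (\ref{sys}), so that $x_i'$ is $\kappa$-Lipschitz. Each trace can then be followed by a vehicle with turning radius $1/\kappa$.

\begin{theorem}\label{accel}
Consider rectangles of width $W$, with $\gamma=0$, $\rl=0$ and $\epsilon=0$. Let $\Delta^*_\kappa$ be the minimax time error of algorithms whose traces have $\kappa$-Lipschitz derivatives, where $\kappa>0$. Then
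$$
\frac23\,\frac{(n-1)\ru}{n^2\sigma}\,\Phi\leq\Delta_\kappa^*\leq\frac{(n-1)\ru}{n^2\sigma}\,\Phi,
\qquad
\Phi=\min_{0<r\leq s}\Big(\frac{W^2}{2r}+\frac{Wr}{\kappa}\Big).
$$
\end{theorem}

\begin{proof}
\emph{Upper bound.} Take $g_a=0$, a minimizer $r$, and $d=2r/\kappa$. For ordered $r$-Lipschitz curves $\zeta_i$, extended by $iW/n$ to $y\leq0$, set
$$
x_i(y)=\frac1d\int_{y-d}^y\zeta_i(t)\,dt .
$$
These traces are ordered. Their derivatives $(\zeta_i(y)-\zeta_i(y-d))/d$ are bounded by $r$ and are $\kappa$-Lipschitz. With $z_i$ as in the preceding proof and $c$ as in (\ref{const}), define
$$
\hat z_i(y)=z_i(y)+\frac cd\int_{y-d}^y(t-y+d)\big(\zeta_i(t)-\zeta_{i-1}(t)\big)\,dt .
$$
The added term is nonnegative, and its derivative is $c(\zeta_i-\zeta_{i-1})-c(x_i-x_{i-1})$. Since $z_i'\leq c(x_i-x_{i-1})$, we get $\hat z_i'\leq c(\zeta_i-\zeta_{i-1})$. Moreover, $\sum_i\hat z_i=Z:=cWr/\kappa$ and $\hat z_i(0)=Z/n$. Generate the $\zeta_i$ from the signals $\hat z_i$ by Lemma \ref{nopreview} with slope $r$. Then $z_i\leq\hat z_i\leq c(\Phi+Wh)/n$, and $h$ is arbitrary.

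\emph{Lower bound.} Let $\eta$ be so small that $t_0=\sqrt{2\eta/\kappa}\leq W$. If $x_1(y_*)>W-\eta$ and $y_*\geq W$, then
$$
W\geq x_1(y_*-t_0)\geq W-\eta-x_1'(y_*)t_0-\kappa t_0^2/2 ,
$$
so $x_1'(y_*)\geq-\sqrt{2\kappa\eta}$. Thus (\ref{slow}) holds with
$$
\varphi(t)=\Big(W-\eta-\int_0^t\min\{s,\sqrt{2\kappa\eta}+\kappa t'\}\,dt'\Big)_+ .
$$
The advance in height needed for a lateral displacement $z$ from rest is
$$
\psi(z)=\inf_{0<r\leq s}\Big(\frac zr+\frac{r}{2\kappa}\Big)
=\begin{cases}\sqrt{2z/\kappa},& z\leq s^2/(2\kappa),\\ z/s+s/(2\kappa),& z\geq s^2/(2\kappa).\end{cases}
$$
Take $H=\psi(W)$. As $\eta\to0$, the area $\int_0^H\varphi$ tends to $\int_0^W\psi$. Lemma \ref{lure} therefore gives $n\sigma\Delta_\kappa^*\geq c\int_0^W\psi$.

The function $t\mapsto\psi(t^2)$ on $[0,\infty)$ is first linear and then quadratic, with matching derivatives. It is thus convex, and it vanishes at zero. The mean of $\sqrt z$ on $[0,W]$ is $\frac23\sqrt W$, so Jensen's inequality and convexity give
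$$
\int_0^W\psi(z)\,dz\geq W\psi(4W/9)\geq\frac43W\psi(W/4)=\frac23\Phi .
$$
This proves the lower bound.
\end{proof}

\section{Numerical Examples}\label{sec:num}
The numbers in this section are evaluations of the formulas above, and no simulation is involved. The example of \cite{zhai17} has $n=5$, $W=5$, $\gamma=\pi/15$, $\rl=1$, $\ru=2$, $v=8$, $\sigma=6$ and $\epsilon=0.01$. For one density and $l=10$, that paper reports an observed error of $0.18$ and an upper bound of $0.88$. It imposes no speed limit. We take $U=8$, so that $s\approx0.791$.

In Theorem \ref{contrast} we then have $c_1=9/5$, $w=5/9$ and $W_1=20/9$. With $h=0.01$, inequality (\ref{upper2}) guarantees $\Delta T<0.19$ for every density with values in $[1,2]$ and every length. Adjacent bars stay at least $5/9$ apart.

If only $0\leq\rho\leq2$ is known, Theorem \ref{main} gives $\Delta^*\approx0.841$. Lengthening the bars to $\epsilon=3$ lowers this value to about $0.233$. For $\epsilon\geq6.33$, the BSPA with a small enough step achieves the optimal sweep time exactly.

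\section{Conclusions}\label{sec:con}
When only a density ceiling is known, the worst-case cost of uncertainty has a geometric description. A bar at one wall leaves a triangle that it can neither see nor reach. The minimax time error is $(n-1)/n^2$ times the time that one agent would need to sweep this triangle at maximal density. Workload memory and messages between adjacent agents suffice to approach this value at every length.

For a fixed positive lower density bound, and for bounded acceleration, we have determined the error only within constant factors and in the regimes stated above. The exact values in those cases remain open, as do the effects of randomization and of travel and waiting times.

\begin{thebibliography}{99}
\bibitem{bertsekas} D. P. Bertsekas and I. B. Rhodes, On the minimax reachability of target sets and target tubes, \emph{Automatica} 7 (1971), 233--247.
\bibitem{cao} M. Cao, K. Cao, X. Li and L. Xie, Distributed control of multirobot sweep coverage over a region with unknown workload distribution, \emph{IEEE Transactions on Systems, Man, and Cybernetics: Systems} 53 (2023).
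\bibitem{chen} J. Chen, M. Chen, T. Yu, Q. Nie and S. Park, MDCPP: Multi-robot dynamic coverage path planning for workload adaptation, arXiv:2509.23705.
\bibitem{choset} H. Choset, Coverage for robotics: a survey of recent results, \emph{Annals of Mathematics and Artificial Intelligence} 31 (2001), 113--126.
\bibitem{cortes} J. Cort\'es, S. Mart\'inez, T. Karatas and F. Bullo, Coverage control for mobile sensing networks, \emph{IEEE Transactions on Robotics and Automation} 20 (2004), 243--255.
\bibitem{glover} F. Glover, Maximum matching in a convex bipartite graph, \emph{Naval Research Logistics Quarterly} 14 (1967), 313--316.
\bibitem{hall} P. Hall, On representatives of subsets, \emph{Journal of the London Mathematical Society} 10 (1935), 26--30.
\bibitem{horn} W. A. Horn, Some simple scheduling algorithms, \emph{Naval Research Logistics Quarterly} 21 (1974), 177--185.
\bibitem{leny} J. Le Ny and G. J. Pappas, Adaptive algorithms for coverage control and space partitioning in mobile robotic networks, arXiv:1011.0520.
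\bibitem{zhai14} C. Zhai, Sweep coverage of discrete time multi-robot networks with general topologies, \emph{Kybernetika} 50 (2014), 19--31.
\bibitem{zhai17} C. Zhai, Distributed sweep coverage algorithm of multi-agent systems using workload memory, arXiv:1711.10903 (2017). A later version with G. Xiao and M. Z. Q. Chen appeared in \emph{Systems \& Control Letters} (2019).
\bibitem{zhai23} C. Zhai, P. Fan and H.-T. Zhang, Sectorial coverage control with load balancing in non-convex hollow environments, \emph{Automatica} 157 (2023), 111246.
\bibitem{zhai13} C. Zhai and Y. Hong, Decentralized sweep coverage algorithm for multi-agent systems with workload uncertainties, \emph{Automatica} 49 (2013), 2154--2159.
\bibitem{zhai25} C. Zhai and Y. Li, Distributed rotary coverage control of multi-agent systems in uncertain environments, arXiv:2512.17174.
\end{thebibliography}

\end{document}
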